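# Worst-Case Age of Gossip Under Rapidly Mixing Switching Among Fresh Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a gossip network of $n$ nodes whose topology is selected by a continuous time Markov chain (CTMC). We ask how stale the nodes can become when every topology, used alone, gives every node version age $O(\log n)$. The number of topologies is unrestricted, and we assume that the rates in the two directions of each link are within a constant factor of each other. If the CTMC mixes in constant time, we show that the worst-case version age is $n^{1/4+o(1)}$. If it mixes within time $n^{-1/2}$, we show that the worst-case version age is $\exp(\Theta(\sqrt{\log n\log\log n}))$. Thus, sufficiently fast switching removes the polynomial loss, but does not restore polylogarithmic age in general. Both lower bounds hold at every node, for trees of maximum degree three that are resampled uniformly at random. Both upper bounds follow from one inequality, valid for every irreducible finite CTMC.

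## I. Introduction

Mobility, fading and deliberate rewiring change the links of a wireless network while updates are in transit. A natural design rule for such a network is to make sure that each topology it can assume performs well on its own. We examine what this rule guarantees about the freshness of information.

Age of information [1] measures freshness in units of time. The version age instead counts the source updates that a node is missing. Yates [2] introduced its analysis for gossip and obtained $\Theta(\log n)$ scaling in the fully connected network. [3] obtains $\Theta(\sqrt n)$ scaling in the ring, and [4] expresses the age in any static network through first passage percolation.

Srivastava, Maranzatto and Ulukus [5] let a CTMC choose among a constant number of topologies. They showed that one fully connected state keeps the age logarithmic when the CTMC rates are constant. [6] considers two arbitrary topologies and bounds the age by the order of the better one, provided the holding times are short enough. Both arguments wait until the CTMC has spent enough time in a single good state. They lose their force when there are many states and each is rare, even if all of them are good.

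Related work on dynamic graphs bounds spreading times through node expansion [7], through mixing times combined with further conditions on the edge process [8], or through conductance [9]. [7] notes that a dynamic network of diameter three can have linear flooding time, and [10] slows down random walks by moving the center of a star. [11] bounds the diameter of a randomly sampled subgraph of a highly connected graph. None of these results determines the worst-case age when the environment mixes rapidly and only the ages of the individual topologies are known.

In this work, we determine this worst case in two regimes. Suppose that each topology gives every node age $O(\log n)$, and that opposite link rates are within a constant factor. For constant mixing time, the worst-case age is $n^{1/4+o(1)}$. For mixing time at most $n^{-1/2}$, it is $\exp(\Theta(\sqrt{\log n\log\log n}))$. The upper bounds allow nonreversible CTMCs, unbounded degrees and disconnected topologies. For polynomially small mixing times above $n^{-1/2}$, our bounds do not match.

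The main new step is a birthday inequality for random maps with arbitrary correlations (Lemma 2), which produces the exponent $1/4$. We combine it with known ideas: sampling the environment at its mixing time [8], reversing gossip rounds [12], extracting an expander by maximizing a density [13], and repeatedly merging clusters [14]. Our first lower bound adapts the moving star of [10]. The second is motivated by critical long-range first passage percolation [15].

## II. System Model

A source generates versions as a Poisson process of rate $1$, and sends its current version to each of $n$ nodes at rate $1/n$. An irreducible CTMC $k(t)$ on $K\ge2$ states, with stationary distribution $\pi$, selects the topology. The number $K$ may depend on $n$. In topology $k$, node $i$ transmits to node $j$ at rate $\lambda^{(k)}_{ij}$, where $\sum_j\lambda^{(k)}_{ij}\le1$. A node keeps the newest version it has seen. This is the model of [5] with normalized rates and without the restriction to constant $K$.

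A topology is *$\kappa$-balanced* if $\lambda^{(k)}_{ij}\le\kappa\lambda^{(k)}_{ji}$ for all $i,j$. When a topology is given as a graph, each node divides rate $1$ equally among its neighbors. Regular graphs are then $1$-balanced, and graphs of maximum degree $\kappa$ are $\kappa$-balanced.

Let $d(t)$ be the largest total variation distance between the law of $k(t)$ and $\pi$ over all initial states. The mixing time is $\tau=\inf\{t:d(t)\le1/4\}$, and $d(t)\le2^{-\lfloor t/\tau\rfloor}$ [16]. Under *resampling at rate $q$*, the state is redrawn uniformly at the points of a Poisson process of rate $q$. In this case $\tau\le2/q$.

Let $v_i$ be the expected version age of node $i$ in steady state, and let $v_i^{(k)}$ be its value when topology $k$ is used permanently. A *path* is a sequence of transmissions at increasing times, each leaving the node that the previous one entered. Let $B_i(t)$ consist of $i$ and all nodes with a path to $i$ during $[-t,0]$. Let $T_i$ be the least $t$ such that the source sends to a node of $B_i(t)$ at time $-t$. At time $0$, node $i$ holds the version that was current at time $-T_i$. Hence, as in [4], $v_i=\mathbb E[T_i]\le n$. Also,

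$$\mathbb P[T_i\le t\mid \text{CTMC and gossip transmissions}]\le t\,|B_i(t)|/n.\tag{1}$$

Suppose that every interval of length $t$, whatever happened before it, contains with probability at least $p$ a source transmission followed by a path to $i$. Then $\mathbb P[T_i>jt]\le(1-p)^j$, so

$$v_i\le t/p.\tag{2}$$

For a static tree of maximum degree three and diameter $D$, we may take $t=2+12D$ and $p=1/2$. Indeed, the source transmits within time $2$ with probability $1-e^{-2}$, and the packet then reaches $i$ in expected time at most $3D$. We call such a tree *shallow* if $D=O(\log n)$. Shallow trees are $3$-balanced and give every node age $O(\log n)$.

Throughout, $n$ is sufficiently large, $\log$ is the natural logarithm, and implicit constants depend only on $\kappa$ unless stated otherwise.

## III. Effect of the Mixing Time on the Version Age

In this section, we bound the age for an arbitrary CTMC.

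**Theorem 1.** *Suppose that all topologies are $\kappa$-balanced and that $v_i^{(k)}\le A$ for all $i,k$, where $\log n\le A\le n$. Then, for every node $i$,*

$$v_i\le(1+\tau)\min\{n^{1/4},\,1+\tau\sqrt n\}\,\exp\!\big(O(\sqrt{\log n\log A})\big).$$

We first replace the network by independent rounds. Discard transmissions so that the rates become $\mu^{(k)}_{xy}=\min\{\lambda^{(k)}_{xy},\lambda^{(k)}_{yx}\}$. These rates are symmetric, sum to at most $1$ at each node, and are at least $1/\kappa$ times the original rates. A *round* is a unit time interval of the stationary CTMC together with these transmissions. Reversing the direction of all transmissions preserves the law of a round.

Consider a sequence of independent rounds, with information moving at most one hop per round. Let $\rho(x,y)\in[0,\infty]$ be the expected number of rounds in which $x$ informs $y$. Reversing both the order of the rounds and the transmissions shows that $\rho$ is symmetric. The strong Markov property gives the triangle inequality. Distances and diameters below refer to $\rho$.

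We use two consequences of independence. First, if $x$ informs $y$ within $t$ rounds with probability at least $p$, then $\rho(x,y)\le t/p$. Second, for $r\ge1$, call $\lceil2r\rceil\lceil5\log_2n\rceil$ consecutive rounds an *$r$-pause*. By Markov's inequality and a union bound, an $r$-pause connects all ordered pairs at distance at most $r$ with probability at least $1-n^{-3}$.

The proof of the theorem rests on four lemmas. The first shows that large random matchings always connect some pair quickly.

**Lemma 1.** *Let $|U|\le n$ and $\eta\ge n^{-13}$. Let $\sigma$ be a random partial injection of $U$ into itself, with no fixed points, such that $\sigma^{-1}$ has the same law as $\sigma$ and $\mathbb E|\mathrm{dom}\,\sigma|\ge\eta|U|>0$. In each step, draw $M=\lceil144(1+\log n)/\eta\rceil$ independent copies of $\sigma$, and let each previously informed element inform its images. Then there are $u\ne u'$ such that $u$ informs $u'$ within $O(\log^2n)$ steps with probability at least $1/2$.*

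**Proof:** Give the pair $\{u,u'\}$ weight $\mathbb P[\sigma(u)=u']$, and let $W(S)$ be the total weight inside $S$. Then $W(U)\ge\eta|U|/2$. Put $\gamma=1/(1+\log n)$, and choose a nonempty $V\subseteq U$ maximizing $W(V)^{1-\gamma}/|V|$. Clearly $|V|\ge2$. Degrees, volumes (sums of degrees) and cuts are now taken within $V$. All degrees are at most $1$.

Comparing $V$ with $V\setminus\{u\}$, and then with $U$, gives

$$\deg(u)\ge\frac{W(V)}{|V|}\ge\frac{W(U)}{|U|}\,n^{-\gamma/(1-\gamma)}\ge\frac\eta6 .$$

Next, let $\mathrm{vol}(S)\le\mathrm{vol}(V)/2$, so that $W(S)\le W(V)/2$. Maximality gives

$$W(S)^{1-\gamma}+W(V\setminus S)^{1-\gamma}\le W(V)^{1-\gamma},$$

and hence $2^\gamma W(S)+W(V\setminus S)\le W(V)$. The cut around $S$ therefore has weight at least $2\gamma W(S)/3$. Since $\mathrm{vol}(S)$ equals $2W(S)$ plus the cut weight, the cut weight is at least $\phi\,\mathrm{vol}(S)$, where $\phi=\gamma/4$.

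Suppose that such a nonempty set $S$ is informed. Reveal copies of $\sigma$ one at a time, until the newly informed subset of $V$ has volume at least $\phi\,\mathrm{vol}(S)/2$. Before this happens, the weight from $S$ to the uninformed part of $V$ is at least $\phi\,\mathrm{vol}(S)/2$. By injectivity, each copy informs at least this many new elements in expectation. When we stop, the number of new elements is at most

$$3\phi\,\mathrm{vol}(S)/\eta+|S|\le9\,\mathrm{vol}(S)/\eta.$$

By optional stopping, we reveal at most $18/(\eta\phi)\le M/2$ copies in expectation. Thus, one step multiplies the informed volume by at least $1+\phi/2$ with probability at least $1/2$.

Fix distinct $u,u'\in V$. For some $t=O(\phi^{-1}\log(6n/\eta))=O(\log^2n)$, the set informed by $u$ in $t$ steps has more than half the volume with probability at least $3/4$. Applying the argument to $\sigma^{-1}$, the same holds for the set that informs $u'$ in the following $t$ steps. Two such sets intersect. ∎

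The second lemma builds a large matching from hubs that are used twice. No independence is assumed between the values of one map.

**Lemma 2.** *Let $|U|,|H|\le N$, let $f$ be a random partial map from $U$ to $H$, and write $w(u,h)=\mathbb P[f(u)=h]$. For $\delta\in(0,1]$, put $\delta_1=\delta/(2(2+\log_2N)^2)$. Assume that, for all $u$ and $h$,*

$$\mathbb E|\mathrm{dom} f|\ge\delta N,\qquad \sum_{u'}w(u',h)\le1,\qquad w(u,h)\le\frac{\delta_1^2}2,\qquad|f^{-1}(h)|\le\Delta .$$

*Let $f_1,\dots,f_m,g_1,\dots,g_m$ be independent copies of $f$, where*

$$m\ge\min\{\Delta,\ (4N\Delta/\delta_1^2)^{1/4}\}.$$

*Form a bipartite graph on two copies of $U$ by joining $u$ to $u'$ if $u\ne u'$ and $f_i(u)=g_j(u')$ for some $i,j$. Its maximum matching size $\nu$ satisfies $\mathbb E\nu\ge\delta_1^4N/128$.*

**Proof:** We restrict $f$ twice, which can only remove edges. First, sort the pairs $(u,h)$ into at most $2+\log_2N$ dyadic classes by the value of $w$, the last class being $[0,2^{-\lceil\log_2N\rceil}]$. Keep the class of largest total probability, and let $\omega$ be its upper endpoint. Then $w\le\omega$, and each $u$ has at most $2/\omega$ possible images.

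Second, choose the power of two $s\le\min\{\Delta,N\}$ for which fibers of size in $[s,2s)$ contain the most elements in expectation. Delete the other fibers, and trim these to size exactly $s$. From now on, $f$ and $w$ refer to the restricted map. We have

$$\sum_{u,h}w(u,h)\ge\delta_1N,\qquad\mathbb P[h\in\mathrm{im} f]\le1/s,\qquad|\mathrm{im} f|\le N/s.$$

We will find $z\ge1$ and nonnegative edge weights $F$, with total $|F|$, such that

$$\mathbb E|F|\ge z\delta_1^2N/4,\qquad\mathbb E[(\text{weighted degree})^2]\le4z^2\ \text{ at every vertex}.\tag{3}$$

This suffices. Let $Q$ be the sum of the squared weighted degrees. By König's theorem there is a vertex cover of size $\nu$, so $|F|\le\sqrt{\nu Q}$. The Cauchy–Schwarz inequality then gives $\mathbb E\nu\ge(\mathbb E|F|)^2/(8z^2N)\ge\delta_1^4N/128$.

*Case 1: $s\le m$ or $\omega\le m/N$.* Put $z=m^2/s$. Either $m\ge\Delta\ge s$ or $m^4\ge N\Delta\ge s^2$, so $z\ge1$. For $u\ne u'$, set

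$$F(u,u')=s^{-1}\,\#\{(i,j):f_i(u)=g_j(u')\}.$$

Then

$$\mathbb E|F|=z\Big(\sum_h\Big(\sum_uw(u,h)\Big)^2-\sum_{u,h}w(u,h)^2\Big)\ge z\delta_1^2N/2 .$$

The weighted degree of a left vertex $u$ is at most $\sum_{i,j}I_{ij}$, where $I_{ij}$ indicates that $f_i(u)\in\mathrm{im}\,g_j$. We have $\mathbb E I_{ij}\le1/s$, and $\mathbb E[I_{ij}I_{ij'}]\le1/s^2$ for $j\ne j'$. In the present case,

$$\sum_{h\in\mathrm{im}\,g_j}w(u,h)\le\min\{1,\omega N/s\}\le m/s,$$

so $\mathbb E[I_{ij}I_{i'j}]\le m/s^2$ for $i\ne i'$. Indicators with no common index are independent. The second moment is therefore at most $z+m^3/s^2+m^4/s^2+z^2\le4z^2$. Right vertices are treated symmetrically, and (3) follows.

*Case 2: $s>m$ and $\omega>m/N$.* Now $m<\Delta$, so $m^4\ge4N\Delta/\delta_1^2$. Put $z=m^2\omega$. Then

$$z>m^3/N\ge4\Delta/(m\delta_1^2)\ge4/\delta_1^2.$$

For each $(i,j,h)$ such that $f_i^{-1}(h)\cap g_j^{-1}(h)$ has at least two elements, choose a cyclic permutation of this set. Let $F$ be the sum of the corresponding permutation matrices. A triple contributes at least the size of the intersection, minus one if $h$ lies in both images. At most $2N/\omega$ values of $w$ are nonzero, so $\sum w^2\ge\delta_1^2N\omega/2$. Hence,

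$$\mathbb E|F|\ge m^2\Big(\sum_{u,h}w(u,h)^2-\frac N{s^2}\Big)\ge\frac{z\delta_1^2N}2-N\ge\frac{z\delta_1^2N}4 .$$

On either side, the weighted degree of $u$ is at most $\#\{(i,j):f_i(u)=g_j(u)\}$. Each of these events has probability at most $\omega$. Two events sharing exactly one index have joint probability $\sum_hw(u,h)^3\le\omega^2$. The second moment is at most $z+2m^3\omega^2+z^2\le4z^2$, which proves (3). ∎

We now return to the network. Fix $J$ with $A^3\le J\le n$, and put

$$m_0=\min\{n^{1/4},1+\tau\sqrt n\},\qquad\varepsilon=J^{-8},\qquad b=\frac1{16\kappa A},\qquad L=A^7 .$$

Let $N(r)$ be the least number of parts in a partition of the nodes into sets of diameter at most $r$. Fix $r\ge J^{16}m_0$ and write $N=N(r)$. Split an optimal partition into at most $2N$ *cells*, each with at most $2n/N$ nodes.

Write $\mu^{(k)}(a,a')$ for the total rate from cell $a$ to a different cell $a'$. The pair $a,a'$ is *strong* if

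$$\sum_k\pi_k\min\{1,\mu^{(k)}(a,a')\}\ge\varepsilon,$$

and *weak* otherwise. A link is weak if it joins a weak pair of cells.

Since $1-e^{-x}\ge\min\{1,x\}/2$ and $\min\{1,x\}$ is concave, a round contains a transmission across a given strong pair with probability at least $\varepsilon/2$. Placing $\lceil4/\varepsilon\rceil$ rounds between two $r$-pauses shows that nodes in a strong pair of cells are at distance $O(r\log n)$.

The *territory* of a cell is the union of all cells within $\ell=\lceil24\kappa A\rceil$ strong steps of it. Its diameter is $O(Ar\log n)$, and hence at most $A^3r$. A territory is *small* if it has at most $n/(16A)$ nodes. The next lemma is the only place where the static ages are used.

**Lemma 3.** *If a territory $\Gamma$ is small, then in every topology $k$, the weak links $(x,y)$ with $x\in\Gamma$ have total $\mu^{(k)}$-rate at least $b$.*

**Proof:** Run topology $k$ alone, with its original rates. Take a node $i$ in the cell defining $\Gamma$, and put $t=4A$. Then $\mathbb P[T_i\le t]\ge3/4$. Tracing the path from the source backward from $i$, we see that if $T_i\le t$, one of the following occurs during $[-t,0]$:

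1. The source sends to a node of $\Gamma$.
2. A path of $\ell$ gossip transmissions ends at $i$.
3. A transmission on a weak link has its receiver in $\Gamma$.

The first event has probability at most $t|\Gamma|/n\le1/4$. Each node receives gossip at rate at most $\kappa$, so the second has probability at most $(\kappa t)^\ell/\ell!\le1/4$. Thus the third has probability at least $1/4$, and its total rate is at least $1/(16A)$. Passing to the symmetric rates loses at most a factor $\kappa$. ∎

**Lemma 4.** *Either $N(Lr)\le N(r)/J$, or every node has at least $n/(16A)$ nodes within distance $Lr$.*

**Proof:** Suppose first that $N<J^2$. The $\pi$-average of $\sum\min\{1,\mu^{(k)}(a,a')\}$, with the sum over weak pairs, is at most $4N^2\varepsilon<b$. By Lemma 3, no territory is small, and the second alternative holds.

Now let $N\ge J^2$, and assume for a contradiction that $N(Lr)>N/J$. A maximal set of nodes at pairwise distances greater than $Lr/2$ has more than $N/J$ and at most $N$ members. The territories $\Gamma(u)$ of the cells containing these members are disjoint. At most $16A$ of them are not small, and at most $N/(2J)$ contain more than $4J$ cells. Discarding these leaves a set $U$ with $N/(4J)\le|U|\le N$. We will find two members of $U$ at distance at most $Lr/2$.

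*Step 1: a random map from one round.* For each $u\in U$ and each $k$, use Lemma 3 to choose rates $\beta^{(k)}_{xy}\le\mu^{(k)}_{xy}$ on the weak links with $x\in\Gamma(u)$, with total exactly $b$. Mark a transmission from $x$ to $y$ in state $k$ with probability $\beta^{(k)}_{xy}/\mu^{(k)}_{xy}$. The number of marked transmissions from $\Gamma(u)$ in a round is Poisson with mean $b$.

If a cell receives on average $c$ marked transmissions per round, associate with it $\max\{1,\lceil c\rceil\}$ labels, called *hubs*. Assign each marked transmission to a uniformly random hub of its receiving cell. There are at most $2N+b|U|\le3N$ hubs. The rate $\varphi_h(k)$ into hub $h$ has $\pi$-average $\bar\varphi_h\le1$, and

$$\varphi_h(k)\le\Delta_0:=\min\{2n/N,\,N\}\le2\sqrt n .$$

Given the CTMC, the number $Y_h$ of transmissions assigned to $h$ is Poisson with mean $\Lambda_h=\int_0^1\varphi_h(k(t))\,dt\le\Delta_0$. We have

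$$\mathbb E[\varphi_h(k(0))\varphi_h(k(t))]\le\bar\varphi_h(1+\Delta_0d(t)),\qquad\int_0^\infty d(t)\,dt\le2\tau.$$

Therefore,

$$\mathbb E[Y_h(Y_h-1)]=\mathbb E\Lambda_h^2\le\bar\varphi_h\min\{\Delta_0,1+4\tau\Delta_0\}.$$

Put $\Delta=\lceil4\min\{\Delta_0,1+4\tau\Delta_0\}\rceil$. Since $\sum_h\bar\varphi_h=b|U|$, the expected number of transmissions assigned to hubs with $Y_h>\Delta$ is at most $b|U|/4$.

Set $f(u)=h$ if $\Gamma(u)$ makes exactly one marked transmission, it is assigned to $h$, and $Y_h\le\Delta$. Then

$$\mathbb E|\mathrm{dom} f|\ge(e^{-b}-1/4)\,b|U|\ge b|U|/2\ge3N/J^2 .$$

The chosen rate from one cell to another is at most $\min\{1,\mu^{(k)}(a,a')\}$, and vanishes unless the pair is weak. As $\Gamma(u)$ has at most $4J$ cells, $\mathbb P[f(u)=h]\le4J\varepsilon\le J^{-6}/2$.

*Step 2: a random matching.* Apply Lemma 2 with $3N$ in place of $N$ and $\delta=J^{-2}$, so that $\delta_1\ge J^{-3}$. Since $N\Delta=O(n)$ and $\Delta=O(1+\tau\sqrt n)$, we may take $m=\lceil J^2m_0\rceil$. We obtain $\mathbb E\nu\ge J^{-13}|U|$.

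Let $\Psi(\mathbf f,\mathbf g)$ be a maximum matching chosen by a fixed rule. Let $\sigma$ be $\Psi(\mathbf f,\mathbf g)$ or $\Psi(\mathbf g,\mathbf f)^{-1}$, according to a fair coin. In both cases, $\sigma(u)=u'$ implies $f_i(u)=g_j(u')$ for some $i,j$. Moreover, $\sigma$ satisfies the hypotheses of Lemma 1 with $\eta=J^{-13}$.

*Step 3: carrying information along the matching.* One step of Lemma 1 is implemented by $Mm$ rounds that supply the maps $f_i$, followed by $Mm$ rounds that supply the maps $g_j$. The maps $g_j$ are computed with all transmissions reversed, which preserves their law. Insert an $(A^3r)$-pause before, between and after these two batches.

Suppose that the pauses succeed, $u$ is informed, and $f_i(u)=g_j(u')=h$. The first pause informs all of $\Gamma(u)$, and the first batch informs a node in the cell of $h$. The second pause informs this entire cell, and the second batch informs a node of $\Gamma(u')$. The last pause informs $u'$.

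Since $Mm\le r$, the $O(\log^2n)$ steps of Lemma 1 take $O(A^3r\log^3n)=O(A^6r)$ rounds. All pauses succeed with probability $1-o(1)$. Hence two distinct members of $U$ are at distance $O(A^6r)$, which is at most $Lr/2$. This is the required contradiction. ∎

With these lemmas in hand, we prove the theorem.

**Proof of Theorem 1:** Take $J=\exp(3\sqrt{\log n\log A})\ge A^3$. If $J>n$, the claim follows from $v_i\le n$. Otherwise, apply Lemma 4 with $r=J^{16}m_0L^j$ for $j=0,1,\dots$. The first alternative can hold for at most $\log n/\log J$ consecutive values of $j$. Hence every node $i$ has at least $n/(16A)$ nodes within distance

$$R=J^{16}m_0L^{1+\log n/\log J}=m_0\exp\!\big(O(\sqrt{\log n\log A})\big).$$

Now consider the actual network. During time $32A$, the source sends to one of these nodes with probability at least $1-e^{-2}$. That node would inform $i$ within $t=\lceil8R\rceil$ independent rounds with probability at least $7/8$.

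After the initial time $32A$, take $t$ unit intervals, each preceded by a gap of length $\tau\lceil\log_2(8t)\rceil$. Whatever the past, the state at the start of each unit interval is within total variation distance $1/(8t)$ of $\pi$. These intervals can therefore be coupled with independent rounds, with failure probability at most $1/8$. The total success probability exceeds $1/2$, and (2) gives

$$v_i\le2\big(32A+t+t\tau\lceil\log_2(8t)\rceil\big).$$

This is the stated bound. ∎

## IV. Effect of Switching at a Constant Rate

In this section, we show that the exponent $1/4$ is attained. The network is a star of blocks with a random center. Updates enter the center, but the center changes before it can pass them on.

**Theorem 2.** *For every $q\ge1$ and $64\le K\le\sqrt{n/(4\log n)}$, there are $K$ shallow trees such that, under resampling at rate $q$, every node has $v_i\ge\sqrt K/(64q)$.*

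**Proof:** Divide the nodes into $K$ blocks of size $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$, and put $\ell=\lceil2\log_2n\rceil$. Each block has at least $K(\ell+2)$ nodes. Arrange each block as a balanced binary tree with pendant paths of $\ell$ edges attached to $K-1$ distinct leaves. Label the free ends of these paths in block $a$ by $(a,a')$, for $a'\ne a$. Topology $k$ consists of these fixed trees and the edges joining $(k,a)$ to $(a,k)$, for all $a\ne k$. It is a shallow tree.

Fix a node $i$ in block $a_0$. Going backward from time $0$, the resampling times divide time into periods with independent $\mathrm{Exp}(q)$ lengths and independent uniform states $k_1,k_2,\dots$. Put $j=\lfloor\sqrt K/2\rfloor-1\ge\sqrt K/4$ and $t=j/(8q)$. Consider the following events.

1. The blocks $a_0,k_1,\dots,k_j$ are distinct. This fails with probability at most $(j+1)^2/(2K)\le1/8$.
2. The first $j$ periods cover $[-t,0]$. The number of resamplings in this interval has mean $j/8$, so this fails with probability at most $1/8$.
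3. No pendant path is traversed toward its free end within a single one of these periods. For a given pendant path and period, a traversal has probability at most $(1+q)^{-\ell}\le n^{-2}$. Hence this fails with probability at most $j/n$.

Suppose that all three events hold. We claim that the nodes with a path to $i$ during the first $p\le j$ periods lie in blocks $a_0,k_1,\dots,k_p$. Assume this for $p-1$. In period $p$, every edge between blocks meets block $k_p$, which is different from $a_0,k_1,\dots,k_{p-1}$. A path into one of those blocks from outside $a_0,k_1,\dots,k_p$ must cross block $k_p$ and leave through an entire pendant path. The third event excludes this, which proves the claim.

Thus $|B_i(t)|\le2(j+1)n/K$. By (1), the conditional probability that $T_i\le t$ is at most $(j+1)^2/(4K)\le1/16$. Hence $\mathbb P[T_i>t]\ge1/2$, and $v_i\ge t/2\ge\sqrt K/(64q)$. ∎

Taking $q=1$ and the largest $K$ gives age $\Omega((n/\log n)^{1/4})$. Here every state is left at a rate of constant order, as in [5].

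For this family of trees, the age is not monotone in the switching rate. If $q=1/\log n$, an interval of length $O(\log n)$ has no resampling and delivers an update with constant probability, so (2) gives age $O(\log n)$. If $q=1$, Theorems 1 and 2 give age $n^{1/4+o(1)}$. If $q=\sqrt n$, Theorem 1 gives age $n^{o(1)}$.

## V. Effect of Arbitrarily Fast Switching

In this section, we show that the subpolynomial factor in Theorem 1 cannot be removed by increasing the switching rate. Write $\psi=\sqrt{\log n\log\log n}$.

**Theorem 3.** *For every $q\ge1$, there is a family of shallow trees such that, under resampling at rate $q$, every node has $v_i\ge e^{\psi/30}$.*

We first describe the construction and prove one lemma. Put

$$M=\lceil e^\psi\rceil,\qquad h=\Big\lfloor\frac{\psi}{10\log\log n}\Big\rfloor,\qquad g=\Big\lfloor\frac{\log M}7\Big\rfloor,\qquad t_j=g^{j-1}.$$

Then $M^h\le n^{1/5}$, $t_h\le M^{1/10}$ and $3^{2g}\le M^{1/3}$. Also, $\log t_h=(1/20+o(1))\psi$.

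Fix a balanced binary tree $F$ on $[M]=\{1,\dots,M\}$, with a proper edge coloring by three colors. Divide the nodes as evenly as possible into $M^h$ *sites*, indexed by $[M]^h$. The states of the CTMC are the words $k\in[M]^{h-1}$. In state $k$, sites $x$ and $y$ have a *link of level $j$* if

- they differ only in coordinate $j$,
- $x_jy_j$ is an edge of $F$, and
- $x_l=y_l=k_l$ for all $l<j$.

Inside each site, arrange $3h$ nodes in a line, with labels $(j,c)\in[h]\times[3]$ in lexicographic order. Arrange the other nodes as a balanced binary tree whose root is joined to $(1,1)$. A link of level $j$ and color $c$ joins the nodes labeled $(j,c)$ in its two sites.

A *$j$-block* is a set of $M^j$ sites sharing coordinates $j+1,\dots,h$. In each $j$-block, the links of level $j$ join the $(j-1)$-blocks according to $F$. Each topology is therefore a tree of maximum degree three. From any site, we reach $(k_1,\dots,k_{h-1},1)$ by correcting the coordinates in increasing order. This uses $O(h\log M)$ links, with $O(1)$ edges between consecutive links apart from $O(h)$ in total for changing levels. Hence the tree is shallow.

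Consider the spreading process on sites in which every present link transmits at rate $1$ in each direction. Let $S_j(t)$ be the set of sites reached from one site by time $t$, using only links of level at most $j$.

**Lemma 5.** *If $q\ge M$, then $\mathbb E|S_j(t_j)|\le M^{j-1/2}$ for $1\le j\le h$, for every initial site and every initial state.*

**Proof:** For $j=1$, each site transmits at rate at most $3$, so $\mathbb E|S_1(1)|\le e^3\le M^{1/2}$.

Assume the claim for some $j<h$. At any time, only one site of each $j$-block has links of level $j+1$. We call it the *gate*. Let $p(s)$ be the probability that the gate of the initial $j$-block at time $s$ belongs to $S_j(s)$. For $s\le t_j$,

$$p(s)\le e^{-qs}+M^{-1/2}+3h/q.\tag{4}$$

The first term covers the event that no resampling has occurred. Otherwise, the gate was chosen uniformly at the last resampling, independently of the set reached until then. By the induction hypothesis, it already belonged to that set with probability at most $M^{-1/2}$. Failing this, it must have received a transmission since the last resampling, which has probability at most $3h/q$.

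A *chain* is a sequence of level-$(j+1)$ transmissions at increasing times in $[0,t_{j+1}]$, with the following property. The sender of each is reached from the receiver of the previous one, between the two transmissions, using levels at most $j$. For the first transmission, we start from the initial site at time $0$. A step of a chain is *quick* if it takes time at most $t_j$.

Given the history up to the last transmission of a chain, the expected number of extensions by one step is at most $3t_{j+1}\le M^{1/9}$. By the Markov property and (4), the expected number of quick extensions is at most

$$\frac3q+3t_j\Big(M^{-1/2}+\frac{3h}q\Big)\le M^{-1/3}.$$

Since $t_{j+1}=gt_j$, a chain of length $2g$ has at least $g$ quick steps. Choosing their positions, the expected number of such chains is at most

$$4^gM^{g/9}M^{-g/3}\le1/M.$$

If there is no such chain, coordinate $j+1$ stays within distance $2g-1$ of its initial value in $F$. At most $3^{2g}\le M^{1/3}$ different $j$-blocks are then reached. Consequently,

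$$\mathbb E|S_{j+1}(t_{j+1})|\le M^{j+1/3}+M^{j+1}/M\le M^{j+1/2},$$

which completes the induction. ∎

**Proof of Theorem 3:** If $q<M$, Theorem 2 gives age at least $n^{1/4-o(1)}$, which suffices. Otherwise, use the construction above. Resampling is invariant under time reversal, and each link transmits at rate at most $1$ in each direction. Hence the set of sites meeting $B_i(t)$ is stochastically dominated by $S_h(t)$, started from the site of $i$.

Each site has at most $2n/M^h$ nodes, so Lemma 5 gives $\mathbb E|B_i(t_h)|\le2nM^{-1/2}$. By (1), $\mathbb P[T_i\le t_h]\le2t_hM^{-1/2}\le1/2$. Thus $v_i\ge t_h/2\ge e^{\psi/30}$. ∎

Combining the three theorems determines the worst case in both regimes.

**Corollary 1.** *Fix $\kappa\ge3$ and a sufficiently large constant $c$. Let $v^*(n,\tau_0)$ be the supremum of $\max_iv_i$ over all networks with $\kappa$-balanced topologies, static ages $v_i^{(k)}\le c\log n$ for all $i,k$, and mixing time at most $\tau_0$. Then*

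$$v^*(n,\tau_0)=\begin{cases}n^{1/4+o(1)},& n^{-o(1)}\le\tau_0\le n^{o(1)},\\[2pt] \exp\!\big(\Theta(\sqrt{\log n\log\log n})\big),&0<\tau_0\le n^{-1/2}.\end{cases}$$

*The same holds with the average over nodes in place of the maximum.*

**Proof:** The upper bounds follow from Theorem 1 with $A=c\log n$. For the lower bounds, resample at rate $q=\max\{1,2/\tau_0\}$, and apply Theorem 2 with the largest $K$ in the first case and Theorem 3 in the second. All these bounds hold at every node. ∎

## VI. Conclusion

We asked whether logarithmic age in every topology guarantees low age when the network switches among them. For balanced rates and an unrestricted number of topologies, the worst-case age is $n^{1/4+o(1)}$ at constant mixing time, and $\exp(\Theta(\sqrt{\log n\log\log n}))$ at mixing time at most $n^{-1/2}$. For mixing time $n^{-\alpha}$ with $0<\alpha<1/2$, our results place the worst-case exponent between $\max\{0,1/4-\alpha\}$ and $\min\{1/4,1/2-\alpha\}$. Its exact value remains open, as does the worst case for unbalanced rates.
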